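# How Many Wrong Models Survive Thompson Sampling? Coexistence in Random Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who runs Thompson Sampling on a finite list of wrong models may keep several of them forever. We determine how many she keeps when $M$ models are drawn at random in a linear bandit of large dimension $d$. At every noise level, no model is eliminated if $M$ lies below the sharp threshold $d^{3/2}/\sqrt{12\log d}$. For $M=\alpha d^{3/2}$, sampling frequencies converge and about $\kappa(\alpha)d^{3/2}$ models survive, where the explicit function $\kappa$ rises to $0.329$ and then falls. For every $M$, the number of survivors is at least of order $\min\{M,(d/\log(Md))^{3/2}\}$. In high dimension, persistent mixing among many models is therefore the typical outcome.

## 1 Introduction

A retailer keeps several demand forecasts, a platform maintains an ensemble of engagement models, and an agency consults competing accounts of how a policy works. None of these candidates is exactly right. One might still hope that experience shortens the list. This paper asks whether it does when the candidates themselves choose the experiments.

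With exogenous data, Bayesian updating generically leaves one model (Berk, 1966). Under Thompson Sampling (TS), the agent draws a model from her posterior and follows its advice, so the data are endogenous. Dai, Chen and Qian (2026), henceforth DCQ, show that models can then be *self-defeating*: each is undermined by the action it recommends, and beliefs mix forever. They also argue that extensive mixing is rare. If the entries of the drift matrix are independent, continuous and symmetric, an interior fixed point exists with probability $2^{1-M}$ (their Proposition 3). They motivate this assumption by random sampling of models, and conclude that large classes should collapse to a vertex or a small face of the simplex.

Sampling the models, however, does not produce such a matrix. A model recommends the action about which it is most optimistic, so its own recommendation is an unusually severe test of it. We therefore ask: *if the models themselves are drawn at random, how many survive?*

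We answer this question in the $d$-dimensional linear bandit, with the truth and the $M$ candidates drawn independently from the unit sphere. There are three findings.

- *Full coexistence.* All $M$ models survive when $M$ is below $d^{3/2}/\sqrt{12\log d}$, and the constant is sharp. In this range the probability of an interior fixed point tends to one.
- *Competition.* For $M=\alpha d^{3/2}$, about $\kappa(\alpha)d^{3/2}$ models survive, with $\kappa$ explicit. The survivors do not depend on the prior, the noise level or the realized rewards. Their number peaks at $\alpha\approx0.465$. Beyond that point, a longer list leaves fewer survivors.
- *No early collapse.* For every $M$, at least order $\min\{M,(d/\log(Md))^{3/2}\}$ models survive. A growing class can collapse to a bounded number of models only if it is exponentially large in $d$.

The exponent $3/2$ has a simple explanation. A random model has squared prediction error near $1$ at its own action, and of order $1/d$ at other models' actions. Being followed a fraction $1/M$ of the time thus costs it about $1/M$ in average fit. True differences in quality are worth only about $d^{-3/2}$. While the first quantity dominates, even the worst model can recover by being followed slightly less often.

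The main difficulty is convergence. The spectral condition of DCQ requires small noise, and its definiteness hypothesis fails here once $\alpha>1/\sqrt2$. We give a criterion that holds at every noise level and requires definiteness only among the current best-fitting models and the eventual survivors. We then verify it by controlling every limiting trajectory of the sampling frequencies.

**Related literature.** Long-run behavior under misspecification is commonly described by Berk–Nash equilibrium (Esponda and Pouzo, 2016), and belief cycles go back to Nyarko (1991). Tracking action frequencies instead of beliefs is the method of Esponda, Pouzo and Yamamoto (2021). Our Lemma 1 is a version of their differential inclusion.

Besides DCQ, the closest work is Zhou, Hajek, Choi and Walid (2022), who study the same algorithm under the name particle Thompson Sampling. Under assumptions on the sample path, they derive a necessary equilibrium condition for the survivors, and show that at most $K$ random particles survive in a $K$-armed Bernoulli bandit. They suspect that survivors are similarly few whenever the action space is finite-dimensional. We prove convergence instead of assuming it, and our count rules out any bound that is linear in the dimension.

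Theoretical ecology asks parallel questions about random Lotka–Volterra systems (Bunin, 2017; Akjouj et al., 2022). Bizeul and Najim (2021) find the sharp feasibility threshold for independent interactions, and Theorem 2 shares their extreme-value mechanism. Our interactions are dependent and asymmetric, and our dynamics have non-vanishing noise.

Several tools are borrowed. The selection effect is the optimizer's curse of Smith and Winkler (2006). Definiteness on zero-sum vectors is the standard stability condition for population games (Hofbauer and Sandholm, 2009; see Hofbauer and Imhof, 2009, for noisy replicator dynamics). The tightness proof combines fluid limits (J. G. Dai, 1995) with exponential drift bounds (Hajek, 1982). Lemma 3(b) is a crude restricted isometry bound of the type in Adamczak et al. (2011), and our chaining follows the Rademacher–Menshov argument.

Section 2 sets up the model. Section 3 states the results, and Section 4 explains the dynamics behind them. Section 5 concludes. All proofs are in the appendices.

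## 2 Model Setup

Let $\theta_0,\theta_1,\dots,\theta_M$ be independent and uniform on the unit sphere of $\mathbb R^d$. Actions are unit vectors. Action $a$ yields a reward with law $\mathcal N(\langle\theta_0,a\rangle,\sigma^2)$. Model $j\in\{1,\dots,M\}$ asserts that the law is $\mathcal N(\langle\theta_j,a\rangle,\sigma^2)$. It therefore recommends $a=\theta_j$, whose true mean reward is
$$g_j=\langle\theta_0,\theta_j\rangle .$$
Almost surely every model is wrong.

At date $t=0,1,\dots$, the agent draws $j$ from her posterior $\pi_t\in\Delta_M$, plays $A_t=\theta_j$, observes the reward $R_t$, and applies Bayes' rule. Let $N_j(t)$ count the draws of model $j$ before date $t$. Model $j$ is *eliminated* if $\pi_t(j)\to0$, and *survives* otherwise.

**Definition 1 (Settling).** The class *settles on* $p\in\Delta_M$, with support $I$, if the following hold for every $\sigma>0$ and every full-support prior.

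1. Almost surely, $N(t)/t\to p$ and $t^{-1}\sum_{s<t}\pi_s\to p$.
2. Almost surely, $\pi_t(j)\to0$ exponentially fast for each $j\notin I$.
3. For $i,j\in I$, the laws of $\log(\pi_t(i)/\pi_t(j))$, $t\ge0$, are tight. The posterior has a stationary law on the relative interior of the face $\Delta_I$.

In this case $I$ is almost surely the set of survivors.

We first let $t\to\infty$ for a fixed class, and then let $d\to\infty$ with $M=M(d)$. "With high probability" (w.h.p.) means with probability tending to one over the draw of $\theta_0,\dots,\theta_M$. Throughout,
$$\alpha=M/d^{3/2}.$$
We write $Z$ for a standard normal variable, $\varphi$ for its density, $\bar\Phi$ for its upper tail, and $h=\varphi/\bar\Phi$ for its hazard rate.

## 3 Survival in a Random Model Class

### 3.1 The Number of Survivors

Let $z=z(\alpha)$ be the unique solution of
$$2\alpha\,\mathbb E\big[Z^2(Z-z)_+\big]=1. \tag{1}$$
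The expectation equals $2\varphi(z)-z\bar\Phi(z)$. Hence we may define
$$\beta=2h(z)-z,\qquad \kappa(\alpha)=\alpha\bar\Phi(z)=\frac1{2\beta}. \tag{2}$$

**Theorem 1 (Number of Survivors).** *Suppose $M\le d^{3/2+o(1)}$. With high probability the class settles on some $p$, whose support satisfies*
$$|I|=(1+o(1))\,\kappa(\alpha)\,d^{3/2}.$$
*The symmetric difference of $I$ and $\{j:\sqrt d\,g_j>z\}$ has $o(|I|)$ elements.*

Learning thus applies a quality cutoff, and never decides among the models that pass it. As $\alpha\to0$, we have $\kappa(\alpha)\sim\alpha$ and almost every model passes. As $\alpha\to\infty$, we have $\kappa(\alpha)\sim(8\log\alpha)^{-1/2}$. Since $h$ is strictly convex and $z$ increases with $\alpha$, the function $\kappa$ has a single peak.

| Class size $\alpha$ | Cutoff $z$ | Surviving share $\bar\Phi(z)$ | Survivors $\kappa(\alpha)$ |
|---|---|---|---|
| 0.242 | −2 | 0.977 | 0.237 |
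| 0.465 | −0.55 | 0.709 | **0.329** |
| 0.627 | 0 | 0.500 | 0.313 |
| 1.54 | 1 | 0.159 | 0.244 |
| 8.00 | 2 | 0.023 | 0.182 |
| 104 | 3 | 0.0013 | 0.140 |

*Table 1: Class size and number of survivors, in units of $d^{3/2}$.*

The decline after the peak comes from the endogeneity of the data. A longer list supplies better survivors, whose actions are more closely aligned with $\theta_0$. These actions reveal more about which models are good, so selection becomes stricter.

### 3.2 The Threshold for Full Coexistence

**Theorem 2 (Sharp Threshold).** *Fix $\varepsilon>0$ and let $M_d=d^{3/2}/\sqrt{12\log d}$.*

1. *If $M\le(1-\varepsilon)M_d$, then w.h.p. the class settles on a vector with full support. No model is eliminated, and the posterior has a stationary law on the interior of $\Delta_M$.*
2. *If $(1+\varepsilon)M_d\le M\le d^{3/2+o(1)}$, then w.h.p. some model is almost surely eliminated.*

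In the first case $p$ is an interior fixed point of the mean drift. The probability of such a point therefore tends to one, whereas it is $2^{1-M}$ for independent symmetric drifts. The latter formula is correct, but it does not describe these independently sampled models.

### 3.3 Arbitrarily Large Classes

**Theorem 3 (No Early Collapse).** *There is an absolute constant $c>0$ such that the following holds w.h.p., for any sequence $M(d)$. For every $\sigma>0$ and every full-support prior, the number of survivors almost surely exceeds*
$$\min\Big\{\frac M2,\ c\Big(\frac d{\log(Md)}\Big)^{3/2}\Big\}.$$

This bound does not require behavior to converge. For example, a class of $d^{100}$ models retains at least order $(d/\log d)^{3/2}$ of them.

### 3.4 Payoff Implications

**Corollary 1 (Long-Run Reward).** *In Theorem 1, suppose also that $\alpha$ is bounded away from zero. Then w.h.p. the long-run average reward is*
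$$\sum_jp_jg_j=\frac{1+o(1)}{(h(z)-z)\sqrt d}.$$

If actions were drawn uniformly from the sphere, the posterior would select the model with the largest $g_j$. Its recommendation earns $(1+o(1))\sqrt{3\log d/d}$. For fixed $\alpha$, TS earns a vanishing fraction of this amount, even with infinite data.

## 4 Frequency Dynamics

### 4.1 Frequency Paths and Stable Sets

Let $K_{ij}=\langle\theta_i,\theta_j\rangle$. The squared error of model $i$ at the action of model $j$ is $(K_{ij}-g_j)^2$. Terms that depend only on $j$ do not affect the posterior, so we use the *loss matrix*
$$L_{ij}=K_{ij}^2-\tfrac1d-2K_{ij}g_j .$$
A vector $p\in\Delta_M$ is an *equilibrium* if $\operatorname{supp}p\subset\arg\min_i(Lp)_i$. One exists by Kakutani's theorem.

**Definition 2 (Frequency Path).** Let $P:[0,\infty)\to\mathbb R_+^M$ have nondecreasing coordinates with $\sum_jP_j(t)=t$. Its *leaders* at time $t$ are the indices in $\arg\min_i(LP(t))_i$. We call $P$ a *frequency path* if each $P_j$ is constant on every open interval during which $j$ is not a leader.

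The map $t\mapsto tp$ is a frequency path exactly when $p$ is an equilibrium.

**Lemma 1 (Limit Paths).** *Almost surely $N(t)-\sum_{s<t}\pi_s=o(t)$, and every sequence $T\to\infty$ has a subsequence along which $N(\lfloor T\,\cdot\rfloor)/T$ converges locally uniformly to a frequency path.*

Call a set $J$ of models *stable* if $u^\top Lu>0$ for every nonzero $u$ supported on $J$ with $\sum_ju_j=0$. In the notation of DCQ, this says that $\operatorname{Sym}(G)\prec0$ for the subclass $J$.

**Proposition 1 (A Criterion for All Noise Levels).** *Let $p$ be an equilibrium. Suppose that, for every frequency path and every $t>0$, the leaders at time $t$ together with $\operatorname{supp}p$ form a stable set. Then $t\mapsto tp$ is the only frequency path. If also $\operatorname{supp}p=\arg\min_i(Lp)_i$, the class settles on $p$.*

### 4.2 Drift Geometry of a Random Class

Condition on $\theta_0$ and write $\theta_j=x_j/|x_j|$ for $j\ge1$, where the $x_j$ are independent standard Gaussian vectors. Put $\zeta_j=\langle x_j,\theta_0\rangle$, which is close to $\sqrt d\,g_j$. Let $X$ have rows $x_j^\top$, and let $D=\operatorname{diag}(\zeta_j)$. For $M\le d^{3/2+o(1)}$, Lemma 3 shows that w.h.p.
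$$L=\mathrm{Id}+E-2d^{-3/2}XX^\top D,\qquad \|E\|\le d^{-1/4+o(1)}. \tag{3}$$
The identity matrix is the optimizer's curse. The last term is selection on quality.

If $\alpha\to0$, the identity dominates and the whole class is stable. The harder case is the *competitive regime*, in which $\alpha$ is bounded away from zero and $\alpha\le d^{o(1)}$. Here global stability can fail. For fixed $\alpha$, centering the vector $u_j=\zeta_j+\zeta_j^2/\sqrt2$ gives $u^\top Lu/M\to2-2\sqrt2\alpha$. The next two results replace it. Let $\Psi=\mathbb E(Z-z)_+$.

**Proposition 2 (Shape of Frequency Paths).** *In the competitive regime, w.h.p. every frequency path satisfies, for every $t>0$,*
$$\Bigg(\frac1M\sum_j\Big(\frac{MP_j(t)}t-\frac{(\zeta_j-z)_+}\Psi\Big)^2\Bigg)^{1/2}\le d^{-1/70},$$
*and at most $d^{-1/70}M$ of its leaders at time $t$ have $\zeta_j\le z$.*

**Proposition 3 (Stability above the Cutoff).** *In the competitive regime, w.h.p. every set that contains at most $2d^{-1/70}M$ models with $\zeta_j\le z$ is stable.*

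The idea behind Proposition 2 is as follows. By (3), the cumulative count of model $j$ is approximately a running maximum of affine functions of $x_j$. It is therefore approximately a *convex* function of $x_j$, however the path has wandered. Convexity and Gaussian integration by parts force the slopes of these affine functions to point along $\theta_0$. The problem becomes one-dimensional, and (1) identifies the only consistent cutoff.

## 5 Conclusion

In a high-dimensional linear bandit, randomly chosen models are self-defeating because each recommends the action at which it is most overconfident. Thompson Sampling then keeps far more models than there are dimensions, and shortens a moderately long list not at all.

The analysis has three limits. The exact count is proved for $M\le d^{3/2+o(1)}$, and beyond this range we have only the lower bound of Theorem 3. We establish tightness and the existence of a stationary law, but do not claim that this law is unique or that beliefs converge to it in distribution. Finally, the constants rely on isotropic linear models and on the limit $d\to\infty$. Other ways of generating candidates may produce other counts.

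# Appendices

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We put $H=\mathrm{Id}-L$ and $\ell=\log(Md)$. The letter $C$ denotes absolute constants. The notation $a\lesssim b$ means $a\le d^{o(1)}b$, with a deterministic factor that does not depend on any path, time or index.

## A Log-Odds Dynamics and Frequency Paths

Expand the squares in the likelihood and discard terms common to all models. This gives
$$\pi_t(i)\propto e^{Y_i(t)/2\sigma^2},\qquad Y(t)=Y(0)-LN(t)+\xi(t), \tag{4}$$
where $\xi_i(t)=2\sum_{s<t}(R_s-\langle\theta_0,A_s\rangle)\langle\theta_i,A_s\rangle$. We normalize $\max_iY_i(0)=0$. Both $\xi(t)$ and $N(t)-\sum_{s<t}\pi_s$ are martingales whose increments have bounded variance. We call them the *noise terms*.

Consider a sequence of histories indexed by $T\to\infty$. Suppose that $Y(0)/T\to y\in[-\infty,0]^M$, and that the noise terms are $o(T)$ uniformly up to date $aT$. By Arzelà–Ascoli, along a subsequence $N(\lfloor Ts\rfloor)/T$ converges uniformly on $[0,a]$ to a Lipschitz map $P(s)$. Put
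$$\psi(s)=\max_i\{y_i-(LP(s))_i\}.$$
If $j$ fails to attain this maximum throughout a compact interval, then by (4) its posterior weight is exponentially small in $T$ at the corresponding dates. Hence $P_j$ is constant on that interval.

At almost every $s$, both $\psi$ and $P$ are differentiable. Write $q=\dot P(s)\in\Delta_M$. If $q_j>0$, the nonnegative function $\psi-y_j+(LP)_j$ vanishes at $s$, so $\dot\psi=-(Lq)_j$. Averaging over $j$ gives $\dot\psi=-q^\top Lq$. For any equilibrium $p$ we have $(q-p)^\top Lp\ge0$, and therefore
$$\frac d{ds}\big(\psi+p^\top LP\big)=-(q-p)^\top Lq\le-(q-p)^\top L(q-p). \tag{5}$$
The same calculation applies to every frequency path, with $y=0$.

### A.1 Proof of Lemma 1

By the strong law for martingales, the noise terms are almost surely $o(t)$. Apply the limit argument above with $y=0$, and diagonalize over $a=1,2,\dots$ ∎

### A.2 Proof of Proposition 1

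*Frequencies.* Along a frequency path, $\psi+p^\top LP=p^\top LP-\min_i(LP)_i$ is nonnegative and starts at zero. The vector $q-p$ has zero sum and is supported on a stable set. By (5), $q=p$ almost everywhere, so $P(t)=tp$. Lemma 1 now gives part 1 of Definition 1. By (4),
$$t^{-1}\log\pi_t(j)\to-\big((Lp)_j-\min_i(Lp)_i\big)/2\sigma^2,$$
which gives part 2 under the additional hypothesis.

*Tightness when $p$ has full support.* We may assume $M\ge2$. Let $V(Y)=\max_iY_i-p^\top Y$. Let $\eta>0$ be the minimum of $(q-p)^\top L(q-p)$ over the boundary of $\Delta_M$. We claim that for some integer $T$,
$$\mathbb E\big[V(Y(T))-V(Y(0))\big]\le-\eta T/2\quad\text{whenever }V(Y(0))\ge T^2. \tag{6}$$

Otherwise choose a violating initial point for each $T$. Along a subsequence $Y(0)/T\to y$, with $y_j=-\infty$ for some $j$. By Doob's inequality, with probability tending to one the noise terms stay below $T^{2/3}$ up to date $T$. Take any sequence of histories in these events. Each limit $P$ has $P_j\equiv0$, so its derivative lies on the boundary of $\Delta_M$. Integrating (5) over $[0,1]$ gives
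$$\limsup\big(V(Y(T))-V(Y(0))\big)/T\le-\eta.$$
Since the histories were arbitrary, this bound is uniform on these events. The ratio is also bounded in $L^2$, so the complementary events contribute $o(1)$ to its mean. This contradiction proves (6).

The $T$-step increment of $V$ has sub-Gaussian tails, uniformly in the initial point. By (6) and a Taylor expansion, there are $r>0$, $\rho<1$ and $b<\infty$ with
$$\mathbb Ee^{rV(Y(t+T))}\le\rho\,\mathbb Ee^{rV(Y(t))}+b.$$
Thus $\sup_t\mathbb Ee^{rV(Y(t))}<\infty$. Since $V(Y)\ge(\min_ip_i)(\max_iY_i-\min_iY_i)$, the log-odds are tight. They form a Feller chain, so the Krylov–Bogolyubov theorem provides a stationary law.

*Tightness on a face.* The set $I=\operatorname{supp}p$ is stable, so the preceding argument applies to TS run on $I$ alone. Its stationary law is also stationary for the full posterior, because faces are invariant.

By part 2 and the conditional Borel–Cantelli lemma, models outside $I$ are drawn only finitely often. From any date $t_0$, the log-odds within $I$ can be coupled to those of TS on $I$, started from the same odds, until the next such draw. The coupled process is tight, and the probability that the coupling ever fails tends to zero as $t_0\to\infty$. This proves part 3. ∎

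## B Proofs of the Main Theorems

By passing to subsequences, it suffices to prove Theorems 1 and 2 when $\alpha\to0$ and in the competitive regime.

### B.1 Proof of Theorem 1 and Corollary 1

Let $p$ be an equilibrium, with support $I$.

*The case $\alpha\to0$.* Lemma 4(a) gives
$$\max\{\|X\|^2,\|DX\|^2\}\le4M+d^{1+o(1)}. \tag{7}$$
By (3), $\|H\|\le8\alpha+d^{-1/4+o(1)}\to0$. The whole class is stable, so it settles on $p$ by Proposition 1 and Lemma 5.

Put $w=p/(p^\top Lp)$. The equilibrium condition reads $w=(\mathbf 1+Hw)_+$. Hence $|w-\mathbf 1|\le\|H\||w|$, and so $|w-\mathbf 1|=o(\sqrt M)$. Only $o(M)$ coordinates of $w$ can vanish. Since $z\to-\infty$, this proves the theorem in this case.

*The competitive regime.* Proposition 2 applies to every frequency path, including $tp$, whose leaders contain $I$. Proposition 3 then verifies the stability hypothesis of Proposition 1. With Lemma 5, the class settles on $p$.

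Let $I_0=\{j:\zeta_j>z\}$. By Proposition 2, $|I\setminus I_0|\le d^{-1/70}M$, and only $O(d^{-1/70}M)$ models outside $I$ have $\zeta_j>z+d^{-1/140}$. W.h.p. at most $d^{-1/140}M$ models have $|\zeta_j-z|\le d^{-1/140}$, and $|I_0|=(1+o(1))M\bar\Phi(z)$. Finally, $\bar\Phi(z)\gtrsim1$ by Lemma 2, and $\max_j|\sqrt d\,g_j-\zeta_j|\lesssim d^{-1/2}$ by Lemma 3. The theorem follows.

For the corollary, Proposition 2 and Chebyshev's inequality give
$$\sqrt d\sum_jp_jg_j=\frac{\mathbb E[Z(Z-z)_+]}\Psi+o(1)=\frac{\bar\Phi(z)}\Psi+o(1)=\frac1{h(z)-z}+o(1).$$
The main term is bounded away from zero because $z$ is bounded below. ∎

### B.2 Proof of Theorem 2

In the competitive regime $z$ is bounded below, so a positive fraction of the models is eliminated by Theorem 1. Suppose then that $\alpha\to0$, so that $\|H\|\to0$. The unique equilibrium has full support if and only if $w=L^{-1}\mathbf 1$ is coordinatewise positive.

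Let $w^{(j)}$ solve the same linear system with model $j$ deleted, and set it to zero if that system is singular. It is independent of $\theta_j$, and $\max_j|w^{(j)}-\mathbf 1|=o(\sqrt M)$. The Schur complement formula gives
$$w_j=(L^{-1})_{jj}\Big(1-\theta_j^\top S^{(j)}\theta_j+\langle\theta_j,b^{(j)}\rangle\Big),$$
where $(L^{-1})_{jj}>0$ and
$$S^{(j)}=\sum_{i\ne j}w_i^{(j)}\big(\theta_i\theta_i^\top-\mathrm{Id}/d\big),\qquad b^{(j)}=2\sum_{i\ne j}w_i^{(j)}g_i\theta_i .$$
By (9) below and Lemma 3(c), $\|S^{(j)}\|_F\le C\sqrt M$. By independence, (8) and a union bound, $\max_j|\theta_j^\top S^{(j)}\theta_j|\le C\ell\sqrt M/d=o(1)$.

Next, Chebyshev's inequality gives $|\sum_ig_i\theta_i-(M/d)\theta_0|\le\sqrt{M\ell/d}$ w.h.p., and each summand has norm at most $C\sqrt{\ell/d}$. Since $g_i\theta_i=\zeta_ix_i/|x_i|^2$, (7) bounds the norm of the matrix with these columns by $C(\sqrt M+d^{1/2+o(1)})/d$. Consequently
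$$b^{(j)}=\sqrt d\,\big(2\alpha\theta_0+v^{(j)}\big),\qquad\max_j|v^{(j)}|\le o(\alpha)+d^{-1/4+o(1)}.$$
The vector $v^{(j)}$ is independent of $\theta_j$, so w.h.p. $\sqrt d\,|\langle\theta_j,v^{(j)}\rangle|\le C\sqrt\ell\,|v^{(j)}|$ for all $j$. Uniformly in $j$, the sign of $w_j$ is therefore that of
$$1+2\alpha\zeta_j+o\big(1+\alpha\sqrt{\log d}\big).$$
Since $M\le d^{3/2}$, w.h.p. $\min_j\zeta_j\ge-(1+o(1))\sqrt{3\log d}$, with equality when $M=d^{3/2-o(1)}$. As $2\alpha\sqrt{3\log d}=M/M_d$, both parts follow. ∎

### B.3 Proof of Theorem 3

Let $\rho=d/\ell$ and $k=\lfloor c\rho^{3/2}\rfloor$, with $c<1$. Some model always survives, so we may assume $k\ge1$. Then $\rho\ge c^{-2/3}$. By Lemma 3(a,b), every $J$ with $|J|\le2k$ satisfies
$$\|H_{JJ}\|\le\frac1d+\|F_{JJ}\|+2\|K_{JJ}\|\max_j|g_j|\le\frac1d+C\sqrt c+C(c^{1/3}+c).$$
Choose $c$ so that this is at most $1/4$ for large $d$.

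Suppose the set $I$ of survivors has $|I|\le\min\{k,M/2\}$. By Lemma 1 there is a frequency path $P$ supported on $I$. It is also a frequency path of the subclass $I$, which is stable. Proposition 1, applied to that subclass, gives $P(t)=tp$ for some $p$. Since $P$ is a frequency path of the full class, $p$ is an equilibrium of the full class. Thus
$$(Lp)_i\ge p^\top Lp\ge\tfrac34|p|^2\quad\text{for every }i.$$
Now take a set $J$ disjoint from $I$, with $|J|=|I|$. Then $|(Lp)_J|=|(Hp)_J|\le|p|/4$. Since $|p|\ge|I|^{-1/2}$, some $i\in J$ has $(Lp)_i\le|p|/(4\sqrt{|I|})\le|p|^2/4$. This is a contradiction. ∎

## C Supporting Lemmas and Auxiliary Results

We use three standard facts from Vershynin (2018, Theorems 2.8.1, 3.4.6 and 4.6.1).

- *Bernstein's inequality.* A sum of $n$ independent centered variables with subexponential norm $\|\cdot\|_{\psi_1}\le b$ exceeds $s$ in modulus with probability at most $2\exp(-C^{-1}\min\{s^2/(nb^2),s/b\})$.
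- The vector $\sqrt d\,\theta_j$ is isotropic, with sub-Gaussian norm at most $C$.
- A $k\times d$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm has norm at most $C(\sqrt k+\sqrt d+s)$, with probability at least $1-2e^{-s^2}$.

Below, $x$ is a standard Gaussian vector and $\zeta=\langle x,\theta_0\rangle$. We write $\operatorname{av}$ for the average over $j=1,\dots,M$, and $\|u\|_M=|u|/\sqrt M$.

### C.1 Gaussian and Concentration Estimates

**Lemma 2 (Truncated Gaussian Moments).** *Let $\Gamma$ be the covariance matrix of $(\beta+\zeta)x$ conditional on $\zeta>z$. Then $\beta>3/2$ and $\|\Gamma\|^{1/2}\le2\beta-1/(10\beta)$. In the competitive regime, $|z|+\beta\lesssim1$ and $\Psi=O(1)$, while $\bar\Phi(z)$, $\Psi$ and $\mathbb E[Z^2;Z>z]$ are all $\gtrsim1$.*

*Proof.* Sampford (1953) shows that $0<h'<1$ and $h''>0$. So $\beta$ is convex in $z$. Its values at $-1$, $-0.55$ and $0$ are $1.575$, $1.518$ and $1.596$, and its slope at $-0.55$ is below $0.001$ in modulus. Hence $\beta>3/2$.

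Write $h=h(z)$ and $e=h-z>0$, so that $\beta=h+e$. Conditional on $Z>z$, integration by parts gives
$$\mathbb EZ^2=1+zh,\quad v:=\operatorname{Var}Z=1-he,\quad\mathbb E(Z-z)^2=1-ze,\quad\operatorname{Var}Z^2=2+zh(1-ze).$$
Since $h'=1-v$ and $h''=h(e^2-v)$, the variance $v$ decreases in $z$ and satisfies $v<\min\{1,e^2\}$. The matrix $\Gamma$ has eigenvalue $\operatorname{Var}(\beta Z+Z^2)$ along $\theta_0$, and $\mathbb E(\beta+Z)^2$ on the orthogonal complement. Therefore
$$\|\Gamma\|^{1/2}\le\max\Big\{\beta\sqrt v+\sqrt{\operatorname{Var}Z^2},\ \beta+\sqrt{1+zh}\Big\}.$$
If $z\le0$, this is at most $\beta+\sqrt2\le2\beta-1/(10\beta)$. If $z>0$, then $h>e$, and
$$\beta^2-zh=3he+e^2>2(he+e^2)>2(he+v)=2.$$
Thus $\operatorname{Var}Z^2<\beta^2$ and $1+zh<\beta^2-1$. Also $v\le1-2/\pi$. The two terms are then at most $1.61\beta$ and $2\beta-1/(2\beta)$, which proves the bound on $\Gamma$.

In the competitive regime $z$ is bounded below, so $\Psi=O(1)$. If $z\ge0$, (1) gives $\varphi(z)\ge1/(4\alpha)$. Hence $z^2=o(\log d)$. Moreover $\beta\le2+|z|$, because $|2h'-1|<1$. Each of the last three quantities is at least $\varphi(|z|+2)\gtrsim1$. ∎

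Let $F$ have zero diagonal and off-diagonal entries $K_{ij}^2-1/d$. Then $L=(1-1/d)\mathrm{Id}+F-2K\operatorname{diag}(g_j)$. Let $X_J$ consist of the rows of $X$ indexed by $J$.

**Lemma 3 (Random Geometry).** *The following hold w.h.p., simultaneously for all nonempty sets $J$.*

*(a) $\max_j(|\zeta_j|+\sqrt d\,|g_j|)\le C\sqrt\ell$, and $\|X_J\|^2+d\|K_{JJ}\|\le C(d+|J|\ell)$.*

*(b) $\|F_{JJ}\|\le C(\eta+\eta^2)$, where $\eta=\sqrt{|J|}\,\ell\log(2|J|)/d$.*

*(c) If $M\le d^{3/2+o(1)}$, then $\|F\|\lesssim d^{-1/4}$, $\max_j\big||x_j|-\sqrt d\big|\lesssim1$, and (3) holds.*

*Proof.* (a) Use the standard facts, with a union bound over the at most $M^k$ sets of each size $k$.

(b) If $S$ is symmetric and traceless, diagonalizing it shows that $\|x^\top Sx\|_{\psi_1}\le C\|S\|_F$. With $\theta=x/|x|$ we have $\mathbb E[x^\top Sx\mid\theta]=d\,\theta^\top S\theta$. Jensen's inequality gives
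$$\mathbb E\,\theta^\top S\theta=0,\qquad\|\theta^\top S\theta\|_{\psi_1}\le C\|S\|_F/d. \tag{8}$$
For $v\in\mathbb R^M$, the matrix $S_v=\sum_jv_j(\theta_j\theta_j^\top-\mathrm{Id}/d)$ satisfies
$$\|S_v\|_F^2=(1-1/d)|v|^2+v^\top Fv. \tag{9}$$

Call a unit vector *flat* if its nonzero entries have equal modulus. Let $u,v$ be flat, with disjoint supports of sizes $a\ge b$. Given the $\theta_j$ on the support of $v$, the sum $u^\top Fv=\sum_iu_i\theta_i^\top S_v\theta_i$ has independent terms. For each $a$ there are at most $a(2M)^{2a}$ such pairs. By (8) and Bernstein's inequality, w.h.p. all of them satisfy $|u^\top Fv|\le C\sqrt a\,\ell\,\|S_v\|_F/d$.

Let $u$ be any vector supported on $J$, with ordered moduli $u_{(1)}\ge u_{(2)}\ge\cdots$. Slicing it by level writes it as a positive combination of flat vectors within its support. The coefficients sum to
$$\sum_iu_{(i)}(\sqrt i-\sqrt{i-1})\le|u|\sqrt{1+\log|J|}.$$
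Because $F$ has zero diagonal, $u^\top Fu$ is four times the average of $u_U^\top Fu_{J\setminus U}$ over all $U\subset J$. Combining these facts with (9) gives $\|F_{JJ}\|\le C\eta\sqrt{1+\|F_{JJ}\|}$, which implies (b).

(c) The first two bounds follow from (b) and Gaussian concentration of the norm. With $\Omega=\operatorname{diag}(\sqrt d/|x_j|)$, we have $K\operatorname{diag}(g_j)=d^{-3/2}\Omega XX^\top D\Omega^2$. Here $\|\Omega-\mathrm{Id}\|\lesssim d^{-1/2}$, and $d^{-3/2}\|X\|^2\|D\|\lesssim1$ by (a). This gives (3). ∎

Let $m$ be the power of two in $[d^{1/4},2d^{1/4})$. Given a deterministic $\Lambda=d^{o(1)}$, let $\mathcal F$ be the class of functions
$$f(x)=\max_{k\le m+1}\big(c_k+\langle b_k,x\rangle\big)_+,\qquad-d\le c_k\le\Lambda,\quad|b_k|\le\Lambda .$$
Each $f(x)$ has sub-Gaussian norm at most $C\Lambda\sqrt{\log d}\lesssim1$.

**Lemma 4 (Sample Averages).**

*(a) Let $M\le d^{3/2+o(1)}$. Fix $y(x)=a(\zeta)x+b(\zeta)\theta_0$, where $|a(\zeta)|+|b(\zeta)|\lesssim1+|\zeta|$. Then w.h.p.*
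$$\Big\|\sum_jy(x_j)y(x_j)^\top-M\,\mathbb E\,yy^\top\Big\|\lesssim\sqrt{Md}+d.$$

*(b) In the competitive regime, w.h.p. $|\operatorname{av}(f\chi)-\mathbb E[f\chi]|\le d^{-1/10}$ for all $f\in\mathcal F$ and all $\chi\in\mathcal F\cup\{\zeta\langle x,v\rangle:|v|\le1\}$.*

*Proof.* Multiply each function by $\mathbf 1\{|\zeta|\le\log d\}$. W.h.p. this changes no sample value, and it changes expectations by $o(d^{-10})$. The variables $\langle y,v\rangle^2$, for $|v|=1$, and $f\chi$ then have subexponential norm $\lesssim1$.

For (a), apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points.

For (b), a deviation of $d^{-1/10}/2$ for a fixed pair has probability at most $\exp(-d^{13/10-o(1)})$. A net of mesh $d^{-3}$ in the parameters has at most $\exp(Cmd\log d)=\exp(d^{5/4+o(1)})$ points. Since $13/10>5/4$, a union bound applies. Rounding to the net changes $f\chi$ by $\lesssim d^{-3}(1+|x|)^3$, whose average and expectation are both $O(d^{-3/2})$. ∎

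**Lemma 5 (No Ties).** *Almost surely, every equilibrium $p$ with stable support satisfies $\operatorname{supp}p=\arg\min_i(Lp)_i$.*

*Proof.* Fix $I$, and condition on $\theta_0$ and $(\theta_i)_{i\in I}$. If $I$ is stable, at most one $p\in\Delta_I$ makes $Lp$ constant on $I$, since the difference $u$ of two such vectors has $u^\top Lu=0$. For $j\notin I$, a tie requires $\theta_j$ to lie in a given level set of the polynomial $\theta\mapsto\sum_ip_i\langle\theta-\theta_0,\theta_i\rangle^2$. This polynomial vanishes at $\theta_0$ but not on the whole sphere, so its level sets in the sphere are null. ∎

### C.2 Proof of Proposition 2

Let $\delta=d^{-1/10}$. For $u\in\mathbb R^M$ put $b(u)=2\alpha\operatorname{av}(u_j\zeta_jx_j)$. By (3) and Lemma 3(a),
$$Hu=Xb(u)-Eu,\qquad|b(u)|\lesssim\|u\|_M,\qquad\|H\|\lesssim1.$$
Fix a frequency path $P$, and define
$$W=MP,\qquad B(t)=b(W(t)),\qquad\lambda(t)=\min_i(LW(t))_i .$$
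Then $\operatorname{av}W(t)=t$. We have $W_j(s)\ge\lambda(s)+(HW(s))_j$, with equality exactly when $j$ is a leader. The coordinate $W_j$ is nondecreasing, and $j$ is a leader at the first time $W_j$ reaches the value $W_j(t)$. Hence
$$W_j(t)=\max_{s\le t}\big\{\lambda(s)+\langle B(s),x_j\rangle-(EW(s))_j\big\}. \tag{10}$$

*Step 1: Approximation by a convex function.* For any $u_1,\dots,u_r\in\mathbb R^M$, with moduli and maxima taken coordinatewise,
$$\Big\|\max_{k\le r}|Hu_k|\Big\|_M\lesssim\big(1+\sqrt r\,d^{-1/4}\big)\max_k\|u_k\|_M. \tag{11}$$
To see this, partition the coordinates into sets $J_k$ according to the maximizing $k$. Lemma 3(a) gives $\sum_k\|X_{J_k}\|^2/M\lesssim1+rd^{-1/2}$, and the terms involving $E$ contribute at most $r\|E\|^2\lesssim rd^{-1/2}$ to the squared bound.

Fix $t>0$. Frequency paths are preserved by the rescaling $P\mapsto P(c\,\cdot)/c$, so we may assume for now that $\|W(t)\|_M=1$. Parametrize $[0,t]$ by $\tau=\|W(s)\|_M^2\in[0,1]$. Since $W$ is nonnegative and nondecreasing, its increment over a $\tau$-interval of length $1/r$ has $\|\cdot\|_M$-norm at most $r^{-1/2}$.

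Divide $[0,1]$ into $m$ equal intervals. Let $\omega_j$ be the largest oscillation of $(HW)_j$ over one of them. Join each point to the left end of its interval by dyadic steps of lengths $1/r$, where $r=2m,4m,\dots$, using at most one step of each length. Stop once $r\ge d^4$. The remainder changes each coordinate of $HW$ by at most $\|H\|\sqrt Md^{-2}\le1/d$. Applying (11) to the $r$ increments at each level gives
$$\|\omega\|_M\lesssim d^{-1}+\sum_r\big(r^{-1/2}+d^{-1/4}\big)\lesssim d^{-1/8}.$$

Let $\mathcal T$ consist of $0$, $t$, and a maximizer of $\lambda$ in each of the $m$ intervals. Define
$$f(x)=\max_{s\in\mathcal T}\{\lambda(s)+\langle B(s),x\rangle\}.$$
The term $s=0$ is zero, so $f\ge0$. By (10), $|W_j(t)-f(x_j)|\le\omega_j+\max_{s\in\mathcal T}|(EW(s))_j|$. Hence
$$\big\|W(t)-(f(x_j))_j\big\|_M\le\|\omega\|_M+\sqrt{m+1}\,\|E\|\lesssim\delta. \tag{12}$$

*Step 2: Passing to Gaussian expectations.* For $s\le t$ we have $|B(s)|\lesssim1$ and
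$$-d\le-|LW(s)|\le\lambda(s)\le\|LW(s)\|_M\lesssim1.$$
So for a suitable deterministic $\Lambda$, the class $\mathcal F$ contains $f$, as well as $1$ and $(\zeta-z)_+$. By (12) and Lemma 4(b), $|\mathbb Ef^2-1|\lesssim\delta$ and $|\mathbb Ef-t|\lesssim\delta$. Since $\mathbb Ef^4\lesssim1$, Hölder's inequality $\mathbb Ef^2\le(\mathbb Ef)^{2/3}(\mathbb Ef^4)^{1/3}$ gives $\mathbb Ef\gtrsim1$. Therefore $t\gtrsim1$.

Apply Lemma 4(b) also to $\chi=\zeta\langle x,v\rangle$, and undo the rescaling. For every $t>0$, with its associated function $f$, we obtain
$$\|W(t)\|_M+|B(t)|\lesssim t,\qquad|\mathbb Ef-t|+\big|B(t)-2\alpha\,\mathbb E[f\zeta x]\big|\le\delta_1t, \tag{13}$$
where $\delta_1\lesssim\delta$ does not depend on $t$.

*Step 3: The slopes align with $\theta_0$.* Write $B=B_0\theta_0+B_\perp$, and split $x$ and $\nabla f$ in the same way. Note that $B_0(t)=2\alpha\operatorname{av}(W_j(t)\zeta_j^2)$ is nondecreasing and at least $2\alpha t\min_j\zeta_j^2>0$. Thus
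$$\varrho=\sup_{t>0}|B_\perp(t)|/B_0(t)$$
is finite. Almost everywhere $\nabla f$ is one of the vectors $B(s)$, so $|\nabla_\perp f|\le\varrho\,\partial_0f$.

For a nonnegative, nondecreasing, convex, Lipschitz function $u$ on $\mathbb R$,
$$\mathbb E\big[|Z|u'(Z);Z<0\big]\le\varphi(1)\int_{-\infty}^0u'\le\varphi(1)u(0)\le\tfrac14\mathbb Eu(Z).$$
Here we used $|s|\varphi(s)\le\varphi(1)<1/4$ and Jensen's inequality. Integration by parts gives $\mathbb E[Zu'(Z)]=\mathbb E[(Z^2-1)u(Z)]$. Therefore
$$\mathbb E\big[|Z|u'(Z)\big]\le\mathbb E[Z^2u(Z)]-\tfrac12\mathbb Eu(Z).$$
Integrate by parts in $x_\perp$, and apply this inequality to $f$ with $x_\perp$ held fixed:
$$\big|\mathbb E[f\zeta x_\perp]\big|=\big|\mathbb E[\zeta\nabla_\perp f]\big|\le\varrho\,\mathbb E\big[|\zeta|\partial_0f\big]\le\varrho\big(\mathbb E[f\zeta^2]-\tfrac12\mathbb Ef\big).$$
By (13), for large $d$ and every $t>0$,
$$|B_\perp(t)|\le\varrho B_0(t)-(\varrho\alpha/2-\delta_1)t .$$
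Since $B_0(t)/t$ is bounded in $t$, this contradicts the definition of $\varrho$ unless $\varrho\le2\delta_1/\alpha$. Hence $|B_\perp(t)|\lesssim\delta t$.

*Step 4: The cutoff is $z$.* Put $U(s)=\lambda(s)+zB_0(s)$ and
$$f_0(\zeta)=\max_{s\in\mathcal T}\{U(s)+B_0(s)(\zeta-z)\}\ge0.$$
Then $|f-f_0|\le\max_{s\in\mathcal T}|\langle B_\perp(s),x\rangle|$, which has $L^2$ norm $\lesssim\delta t$. So (13) gives
$$|\mathbb Ef_0-t|+\big|B_0(t)-2\alpha\,\mathbb E[Z^2f_0(Z)]\big|\lesssim\delta t. \tag{14}$$
If $U(t)>0$, the term $s=t$ gives $f_0(Z)\ge B_0(t)(Z-z)_++U(t)\mathbf 1\{Z>z\}$. By (1) and (14), $U(t)\,\mathbb E[Z^2;Z>z]\lesssim\delta t$. Lemma 2 now shows that $U(t)\le\delta_2t$ for every $t$, where $0<\delta_2\lesssim\delta$.

Because $B_0$ is nonnegative and nondecreasing, it follows that
$$Q=\delta_2t+B_0(t)(Z-z)_+-f_0(Z)\ge0.$$
Also $Q\lesssim t(1+|Z|)$, and $\mathbb E[Z^2Q]\lesssim\delta t$ by (1) and (14). Splitting the expectation at $|Z|=\delta^{1/3}$ gives
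$$\mathbb EQ^2\lesssim\delta^{1/3}t^2+\delta^{-2/3}t\,\mathbb E[Z^2Q]\lesssim\delta^{1/3}t^2.$$
Thus
$$\mathbb E\big(f-B_0(t)(\zeta-z)_+\big)^2\lesssim\delta^{1/3}t^2,\qquad|B_0(t)\Psi-t|\lesssim\delta^{1/6}t. \tag{15}$$
Expand the square and apply Lemma 4(b) to each term, in the normalization of Step 1. This transfers the first bound to the sample average. Together with (12) and $\Psi\gtrsim1$, we obtain the first assertion of the proposition, with error $\lesssim\delta^{1/6}=d^{-1/60}$.

*Step 5: The leaders.* A leader $j$ at time $t$ satisfies
$$0\le W_j(t)=U(t)+B_0(t)(\zeta_j-z)+v_j,\qquad v=XB_\perp(t)-EW(t).$$
Here $U(t)\le\delta_2t$ and $\|v\|_M\lesssim\delta t$, while $B_0(t)\gtrsim t$ by (15). If $\zeta_j\le z-\sqrt\delta$, then $v_j\gtrsim\sqrt\delta\,t$. The number of such leaders is therefore $\lesssim\delta M$. W.h.p. at most $\sqrt\delta M$ models have $z-\sqrt\delta<\zeta_j\le z$. This proves the second assertion. None of the high-probability events used depends on $P$ or $t$. ∎

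### C.3 Proof of Proposition 3

Let $\mu=\mathbb E[(\beta+\zeta)x\mid\zeta>z]$. This is a multiple of $\theta_0$ with $|\mu|\lesssim1$. Put $y_j=(\beta+\zeta_j)x_j-\mu$.

Let $J$ be a set as in the statement, and let $u$ be supported on $J$ with zero sum. Then $\sum_ju_jy_j=\beta X^\top u+X^\top Du$. The inequality $4\beta\langle a,b\rangle\le|\beta a+b|^2$ and (3) give
$$u^\top Lu\ge\Big(1-\|E\|-\frac1{2\beta d^{3/2}}\Big\|\sum_{j\in J}y_jy_j^\top\Big\|\Big)|u|^2 .$$
By Lemma 4(a), the sum of $y_jy_j^\top$ over *all* $j$ with $\zeta_j>z$ has norm at most $M\bar\Phi(z)\|\Gamma\|+d^{5/4+o(1)}$. By Lemma 3(a), the sum over the remaining members of $J$ has norm $\lesssim d+d^{-1/70}M$. Since $\alpha\bar\Phi(z)=1/(2\beta)$,
$$u^\top Lu\ge\Big(1-\frac{\|\Gamma\|}{4\beta^2}-d^{-1/70+o(1)}\Big)|u|^2 .$$
Lemma 2 gives $1-\|\Gamma\|/(4\beta^2)\ge1/(20\beta^2)\gtrsim1$. The coefficient is therefore positive for large $d$, and $J$ is stable. ∎
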